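\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Convex Route to the Trimmed Oracle:\\ The $L_1$ Projection of Block Means Is Sparse\\ and Minimax Robust in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $B$ block means in $\R^d$, the trimmed oracle alters as few of them as possible so that the resulting array has covariance at most $r^2I$. We study the plain $L_1$ relaxation of this combinatorial problem: minimise the total Euclidean displacement subject to a covariance bound $\lambda^2I$, and return the mean. This is a single convex program, and at $\lambda=0$ it is the geometric median-of-means. We prove that, for every data set in every dimension and every $\lambda>r$, it moves at most $2\lambda/(\lambda-r)$ times as many blocks as the oracle. We then show that it is minimax optimal up to the breakdown point. If a fraction $\varepsilon<1/2$ of the blocks is arbitrary and the others are displaced by $h$ on average, its error is of order $r\sqrt{\varepsilon/(1-2\varepsilon)}+h/(1-2\varepsilon)$, with a tuning that uses neither $\varepsilon$ nor $h$. Under two moments the same program has sub-Gaussian deviations. Thus the dimension dependence of classical convex aggregators can be removed without giving up convexity, and without filtering, reweighting or a sum-of-squares lift.
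\end{abstract}

\section{Introduction}

Median-of-means (MoM) estimators protect against heavy tails and outliers by splitting a sample into $B$ blocks and aggregating the block means $Z_1,\dots,Z_B$ robustly. In $\R^d$ the standard aggregator is the geometric median \cite{Minsker}, which minimises the convex function $\sum_b\|Z_b-t\|$. It is simple, but it is not optimal. A fraction $\varepsilon$ of outliers can move it by order $\varepsilon\sqrt d$ standard deviations \cite{LRV}, and smooth convex radial losses share this defect \cite{PBR}. The optimal effect of the outliers does not depend on $d$ \cite{LM21}.

Efficient estimators with dimension-free guarantees have been known since \cite{DKKLMS}, and efficient versions of the sub-Gaussian estimator of \cite{LM19} since \cite{Hopkins}. They look quite different from a median. Many search for weights under which the sample has small covariance. That problem is nonconvex because the centre depends on the weights. It is handled by filtering \cite{DK}, by sequences of semidefinite programs \cite{CDG,DL,DM}, or by a landscape analysis that holds for $\varepsilon<1/3$ \cite{CDGS,ZJS,ORT}. Another approach lifts the trimming problem into the sum-of-squares hierarchy \cite{KSS,CSS}.

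Majumdar \cite{Majumdar} recently proposed to view block aggregation through the $L_1$--$L_p$--$L_0$ path of sparse recovery, with MoM at $p=1$ and a trimmed-block oracle at $p=0$. He asked whether a tractable objective with a benign landscape can reach the oracle, and argued that one must take $p<1$. We take up this question in $\R^d$, where the gap between MoM and trimming is a power of the dimension. In sparse recovery the central fact is that $L_1$ minimisation already solves the $L_0$ problem. We show that a version of this fact holds here. The estimator is the mean of a solution of
\begin{equation}\label{eq:intro}
 \min_{W_1,\dots,W_B\in\R^d}\ \sum_{b=1}^B\|Z_b-W_b\|
 \qquad\text{subject to}\qquad \Cov(W)\preceq\lambda^2I .
\end{equation}
The unknowns are positions and not weights, so the constraint is convex even though the centre is unknown.

Our first contribution is an $L_1$--$L_0$ theorem (Theorem~\ref{thm:L1L0}). If the covariance can be brought below $r^2I$ by altering $k$ blocks, then for $\lambda>r$ every solution of \eqref{eq:intro} alters at most
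\[
 \frac{2\lambda}{\lambda-r}\,k
\]
blocks. No randomness, incoherence or separation is assumed. The proof rests on one identity: the covariance of the dual vectors of \eqref{eq:intro} is $\lambda^2$ times the \emph{square} of the Lagrange multiplier. This makes the bound on the number of moved blocks self-improving.

The second contribution is the order of the error on the whole range $\varepsilon<1/2$ (Theorem~\ref{thm:minimax}). We allow the good blocks to be perturbed as well, by $h$ on average. With $\lambda$ a fixed multiple of $r$, the distance to the oracle mean is at most an absolute constant times
\[
 r\sqrt{\frac{\varepsilon}{1-2\varepsilon}}+\frac{h}{1-2\varepsilon},
\]
and no estimator does better. Attaining the first term efficiently was an open problem of \cite{ZJS}, solved in \cite{CSS} by a sum-of-squares program that takes $\varepsilon$ as input. The efficient estimators of \cite{NGS,PP} handle both kinds of corruption for $\varepsilon$ bounded away from $1/2$. We also show that the objective grows linearly outside the error ball, and that $p=1$ is the only exponent for which all local minimisers are robust.

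Third, we derive deviation bounds under two moments (Theorem~\ref{thm:prob}). They hold for any block size, including one, and the tuning does not depend on the confidence level.

Several earlier methods have ingredients in common with \eqref{eq:intro}. Sums of Euclidean norms penalise outliers in outlier pursuit \cite{XCS} and in group-lasso mean estimation \cite{CD}. Deshmukh, Liu and Veeravalli \cite{DLV} minimise $\ell_p$ norms of outlier indicators, alternating with updates of the centre. Blanchet et al.\ \cite{BLPZ} rectify outliers by optimal transport with a concave cost. Program \eqref{eq:intro} is a minimum-distance estimator for the Wasserstein-$1$ metric, and such estimators are automatically robust to perturbations that are small in their own metric \cite{DonohoLiu}. That principle does not apply here, since one outlier can make the Wasserstein distance arbitrarily large. To our knowledge, the sparsity and the optimality of \eqref{eq:intro} are new.

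\section{Model and the projected median-of-means}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x^{\otimes2}=xx^\top$. For an array $W=(W_1,\dots,W_B)$ we set $\bar W=B^{-1}\sum_bW_b$ and $\Cov(W)=B^{-1}\sum_b(W_b-\bar W)^{\otimes2}$. The symbol $\lesssim$ hides absolute constants only.

\subsection{Block structure and contamination model}

A sample of size $n=mB$ is split into $B$ blocks of size $m\ge1$, with means $Z_1,\dots,Z_B\in\R^d$. Until Section~\ref{sec:prob} these are arbitrary deterministic vectors.

\begin{assumption}[Spectral block contamination]\label{ass:model}
Let $\varepsilon\in[0,1/2)$ and $r,h_1,h_2\ge0$. There is a set $G$ of at least $(1-\varepsilon)B$ good blocks on which $Z_b=\mu+E_b+\Delta_b$, where
\begin{gather}
 \sum_{b\in G}E_b=0,\qquad \frac1B\sum_{b\in G}E_b^{\otimes2}\preceq r^2I,\label{eq:spectral}\\
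 \frac1B\sum_{b\in G}\|A\Delta_b\|\le h_1\|A\|+h_2\|A\|_F\quad\text{for all }A\in\R^{d\times d}.\label{eq:local}
\end{gather}
The other blocks are arbitrary. We put $h=h_1+h_2$ and $\eta=1-2\varepsilon$.
\end{assumption}

The basic case is $h=0$. Then $\mu$ is the average of the good blocks, which is what an oracle knowing $G$ would return. Condition \eqref{eq:spectral} holds if the good blocks lie in a ball of radius $r$, as in \cite{Majumdar}, but it also allows all of them to be at distance $r\sqrt d$ from $\mu$.

Condition \eqref{eq:local} covers two models of local perturbation. The Euclidean budget $B^{-1}\sum_G\|\Delta_b\|\le h_1$ of \cite{NGS} gives \eqref{eq:local} with $h_2=0$. The directional budget $\sup_{\|u\|=1}B^{-1}\sum_G|\ip{u}{\Delta_b}|\le h'$ of \cite{PP} gives it with $h_1=0$ and $h_2=\sqrt{\pi/2}\,h'$. Indeed, for a standard Gaussian vector $\xi$ we have $\|A\Delta\|=\sqrt{\pi/2}\,\E|\ip{A^\top\xi}{\Delta}|$ and $\E\|A^\top\xi\|\le\|A\|_F$. Conversely, taking $A=uu^\top$ in \eqref{eq:local} gives
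\begin{equation}\label{eq:localdir}
 \frac1B\sum_{b\in G}|\ip{u}{\Delta_b}|\le h\qquad\text{for every unit vector }u.
\end{equation}

\subsection{Block-$L_p$ programs under a covariance constraint}

For $\lambda\ge0$, call $W$ \emph{feasible} if $\Cov(W)\preceq\lambda^2I$. Equivalently, the matrix with rows $W_b-\bar W$ has operator norm at most $\lambda\sqrt B$. The feasible set is convex and translation invariant, and its members satisfy $\|W_b-\bar W\|\le\lambda\sqrt B$. Consider
\begin{equation}\label{eq:Lp}
 \min\Bigl\{\sum_{b=1}^B\|Z_b-W_b\|^p:\ \Cov(W)\preceq\lambda^2I\Bigr\}.
\end{equation}
At $\lambda=0$ all $W_b$ coincide, and we recover the block-$L_p$ objective of \cite{Majumdar}. Block $b$ is \emph{moved} if $W_b\ne Z_b$. The endpoint $p=0$ is the trimmed oracle, with value
\[
 N_0(\lambda)=\min\bigl\{\#\{b:W_b\neq Z_b\}:\ \Cov(W)\preceq\lambda^2I\bigr\}.
\]
This is the problem that \cite{KSS,CSS} relax by sums of squares.

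We study $p=1$, and call $\hat t_\lambda=\bar W$, for any solution $W$, a \emph{projected median-of-means}. It minimises the convex function
\[
 F_\lambda(t)=\min\Bigl\{\sum_b\|Z_b-W_b\|:\ W\text{ feasible},\ \bar W=t\Bigr\}.
\]
It is a geometric median for $\lambda=0$, and it is exactly the sample mean once $\lambda^2\ge\|\Cov(Z)\|$. The program has $B$ second-order cone constraints and one linear matrix inequality of order $B+d$.

\subsection{A benchmark for all aggregators}

The following two-point argument is standard; compare \cite[Lemma 1.3]{CSS}.

\begin{lemma}[Lower bound]\label{lem:lower}
If $\varepsilon B$ is an integer, every function of $Z$ has worst-case error at least $\max\{r\sqrt{\varepsilon/\eta},\,h/\eta\}$ under Assumption~\ref{ass:model}.
\end{lemma}

\begin{proof}
On a line, place $\varepsilon B$ blocks at $a$, $\varepsilon B$ at $-a$ and $\eta B$ at $0$. Let $G$ consist of the blocks at $0$ and $a$. The assumption holds with $E=0$ and $\mu=a$ if $a=h/\eta$. For $\varepsilon>0$, it holds with $\Delta=0$ and $\mu=\varepsilon a/(1-\varepsilon)$ if $\varepsilon\eta a^2=(1-\varepsilon)r^2$, and then $\mu\ge r\sqrt{\varepsilon/\eta}$. In both cases the same data also satisfy the assumption with centre $-\mu$.
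\end{proof}

\section{An $L_1$--$L_0$ theorem}

\subsection{Optimality conditions}

To treat approximate minimisers later, we add a linear term. Fix $\lambda>0$ and $f\in\R^d$ with $\|f\|<1$, and let $W$ solve
\begin{equation}\label{eq:tilt}
 \min\Bigl\{\sum_b\|Z_b-W_b\|+B\ip{f}{\bar W}:\ \Cov(W)\preceq\lambda^2I\Bigr\}.
\end{equation}
A solution exists because the objective is coercive on the feasible set. Put $t=\bar W$ and $s_b=\|Z_b-W_b\|$. The estimator corresponds to $f=0$.

\begin{lemma}[Dual vectors]\label{lem:kkt}
There is a matrix $M\succeq0$ such that the vectors $g_b=f+M(W_b-t)$ satisfy
\begin{gather}
 \|g_b\|\le1,\qquad s_b(1-\|g_b\|)=0,\qquad (I+s_bM)g_b=f+M(Z_b-t),\label{eq:attach}\\
 \bar g=f,\qquad \Cov(g)=\lambda^2M^2.\label{eq:square}
\end{gather}
In particular, $\lambda^2\|M\|_F^2\le B^{-1}\sum_b\|g_b\|^2\le1$.
\end{lemma}

\begin{proof}
The map $W\mapsto\Cov(W)$ is convex for the semidefinite order, and constant arrays are strictly feasible. By Lagrange duality there is $M\succeq0$ with $M\Cov(W)=\lambda^2M$ such that $W$ minimises, without constraint, the objective of \eqref{eq:tilt} plus $\frac B2\tr(M\Cov(W))$. The gradient of this last term with respect to $W_b$ is $M(W_b-t)$. Hence $g_b$ is a subgradient of the norm at $Z_b-W_b$. So $\|g_b\|\le1$ and $Z_b-W_b=s_bg_b$, and $\|g_b\|=1$ if $s_b>0$. Adding $s_bMg_b=M(Z_b-W_b)$ to the definition of $g_b$ gives \eqref{eq:attach}. Finally, $\bar g=f$ by definition, and $\Cov(g)=M\Cov(W)M=\lambda^2M^2$.
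\end{proof}

Say that a pair $(s,g)$ with $s\ge0$ is \emph{attached} to $z\in\R^d$ if \eqref{eq:attach} holds with $(s,g,z)$ in place of $(s_b,g_b,Z_b)$. Every $z$ has an attached pair. To see this, let $y=f+M(z-t)$. If $\|y\|\le1$, take $(0,y)$. Otherwise $\|(I+sM)^{-1}y\|$ is continuous in $s$ and has limit at most $\|f\|<1$ as $s\to\infty$, so it equals $1$ for some $s$.

For $s\ge0$ put $K_s=M(I+sM)^{-1}$. Then $K_0=M$, $0\preceq sK_s\preceq I$, and $\|K_sx\|$ is nonincreasing in $s$ for each $x$.

\begin{lemma}[Comparison of dual vectors]\label{lem:pair}
Let $(s,g)$ and $(s',g')$ be attached to $z$ and $z'$. Put $v=K_{\min(s,s')}(z-z')$ and $a=\max(\|g\|,\|g'\|)$. Then
\begin{equation}\label{eq:pair1}
 \ip{g}{g'}\ge a^2-a\|v\|.
\end{equation}
If moreover $s,s'\ge\lambda$, then
\begin{equation}\label{eq:pair2}
 \|g-g'\|^2\le2\|v\|,\qquad \lambda\max(\|Mg\|,\|Mg'\|)\,\|g-g'\|\le5\|v\|.
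\end{equation}
\end{lemma}

\begin{proof}
Since $s>s'$ forces $\|g\|=1$, we may label the pairs so that $s\ge s'$ and $a=\|g\|$. Write $K=K_{s'}$. Subtracting the two equations and multiplying by $(I+s'M)^{-1}$ gives
\begin{equation}\label{eq:resolvent}
 g'+v=g+(s-s')Kg.
\end{equation}
The inner product with $g$ gives \eqref{eq:pair1}, because $K\succeq0$.

Now let $s'\ge\lambda$. Both $g$ and $g'$ are unit vectors, so \eqref{eq:pair1} is the first inequality in \eqref{eq:pair2}. The inner product of \eqref{eq:resolvent} with $g$ also gives $(s-s')\ip{g}{Kg}\le\|v\|$. Put $q=\ip{g}{s'Kg}^{1/2}$. Since $0\preceq s'K\preceq I$, we have $\|s'Kg\|\le q\le1$, and so $q\|Kg\|\le\ip{g}{Kg}$. By \eqref{eq:resolvent},
\[
 q\|g-g'\|\le\|v\|+(s-s')\ip{g}{Kg}\le2\|v\|.
\]
Each eigenvalue $\kappa$ of $M$ satisfies $\lambda\kappa\le1$, so $s'\kappa/(1+s'\kappa)\ge\lambda\kappa/(1+\lambda\kappa)\ge\lambda^2\kappa^2/2$. Hence $\lambda\|Mg\|\le\sqrt2\,q$ and $\lambda\|Mg'\|\le\sqrt2\,q+\|g-g'\|$. The second inequality in \eqref{eq:pair2} follows, since $2\sqrt2+2<5$.
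\end{proof}

\subsection{Counting the moved blocks}

Under Assumption~\ref{ass:model}, let $(s_0,w)$ be attached to $\mu$, and define
\[
 a_b=\max(\|g_b\|,\|w\|),\qquad \alpha=\frac1B\Bigl(|G^c|+\sum_{b\in G}a_b^2\Bigr).
\]
A moved block has $\|g_b\|=1$. Together with Lemma~\ref{lem:kkt}, this gives
\begin{equation}\label{eq:alpha}
 \#\{b:\ b\notin G\text{ or }b\text{ is moved}\}\le\alpha B,\qquad
 \lambda^2\|M\|_F^2\le\alpha,\qquad \|w\|^2\le\alpha.
\end{equation}

\begin{lemma}[Counting inequality]\label{lem:count}
Under Assumption~\ref{ass:model}, even without the condition $\sum_GE_b=0$,
\[
 \Bigl(1-\frac r\lambda\Bigr)\alpha\le2\varepsilon+\|f\|+\frac h\lambda\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Since $\bar g=f$ and $\|w\|\le1$, we have $\sum_G\ip{g_b}{w}\le B\|f\|+|G^c|$. Apply \eqref{eq:pair1} to $Z_b$ and $\mu$, and sum over $G$:
\[
 \alpha B-|G^c|=\sum_Ga_b^2\le B\|f\|+|G^c|+\sum_Ga_b\|ME_b\|+\sum_G\|M\Delta_b\|.
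\]
By \eqref{eq:spectral} and \eqref{eq:alpha}, $\sum_G\|ME_b\|^2\le Br^2\|M\|_F^2\le\alpha Br^2/\lambda^2$. By Cauchy--Schwarz the first sum on the right is therefore at most $\alpha Br/\lambda$. By \eqref{eq:local} the second is at most $Bh\|M\|_F\le Bh\sqrt\alpha/\lambda$. Divide by $B$ and use $|G^c|\le\varepsilon B$.
\end{proof}

\begin{theorem}[$L_1$--$L_0$ theorem]\label{thm:L1L0}
Let $Z_1,\dots,Z_B\in\R^d$ be arbitrary and let $\lambda>r\ge0$. Every solution $W$ of \eqref{eq:intro} satisfies
\[
 N_0(\lambda)\ \le\ \#\{b:W_b\ne Z_b\}\ \le\ \frac{2\lambda}{\lambda-r}\,N_0(r).
\]
\end{theorem}

\begin{proof}
The first inequality is the definition of $N_0$. The second is trivial if $N_0(r)\ge B/2$. Otherwise let $G$ be the set of blocks left in place by an oracle solution at radius $r$, and let $\mu$ be their mean. Their second moment about $\mu$ is at most their second moment about any other point. So Assumption~\ref{ass:model} holds with $h=0$ and $\varepsilon=N_0(r)/B$. Apply Lemma~\ref{lem:count} with $f=0$, and then \eqref{eq:alpha}.
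\end{proof}

The factor has the right order. On the line, put $k/2$ blocks at each of $\pm2$, put $j/2$ at each of $\pm1$, and put the rest at $0$. With $r^2=j/B$ we have $N_0(r)\le k$. If $k+j<k\lambda^2/(\lambda^2-r^2)$, then $\theta=\lambda\sqrt{B/(k+j)}$ is below $1$. Clipping at $\pm\theta$ satisfies the optimality conditions with $M=1/\theta$, and it moves $k+j$ blocks.

\subsection{Comparison with the oracle mean}

Sparsity gives accuracy through the usual overlap argument \cite{DK}.

\begin{lemma}[Overlap]\label{lem:overlap}
Under Assumption~\ref{ass:model}, suppose that a feasible array $W$ agrees with $Z$ on a set $U\subset G$ with $|U|\ge(1-\beta)B$. Then $(1-\beta)\|\bar W-\mu\|\le(\lambda+r)\sqrt\beta+h$.
\end{lemma}

\begin{proof}
We have $|U|(\bar W-\mu)=\sum_{U^c}(W_b-\bar W)-\sum_{G\setminus U}E_b+\sum_U\Delta_b$. Take the inner product with a unit vector. Use Cauchy--Schwarz on the first two sums, which have at most $\beta B$ terms, and \eqref{eq:localdir} on the third.
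\end{proof}

\begin{corollary}[Known and unknown scale]\label{cor:scale}
Let Assumption~\ref{ass:model} hold with $h=0$, $r>0$ and $\varepsilon\le1/10$. Then $\|\hat t_{2r}-\mu\|\le12\,r\sqrt\varepsilon$. Call $\lambda$ accepted if the computed solution moves at most $4\varepsilon B$ blocks. Then every $\lambda\ge2r$ is accepted, and every accepted $\lambda\le4r$ satisfies $\|\hat t_\lambda-\mu\|\le23\,r\sqrt\varepsilon$.
\end{corollary}

\begin{proof}
For $\lambda\ge2r$, Lemma~\ref{lem:count} gives $\alpha\le4\varepsilon$. Apply Lemma~\ref{lem:overlap} with $\beta=4\varepsilon$ for the first claim and with $\beta=5\varepsilon$ for the last.
\end{proof}

So $r$ need not be known if $\varepsilon$ is. Start from $\lambda=\|\Cov(Z)\|^{1/2}$, halve repeatedly, and keep the value preceding the first rejection. If no rejection occurs, every sufficiently small value works.

Theorem~\ref{thm:L1L0} allows $\lambda$ to be close to $r$. This yields errors below $\sqrt\varepsilon$ when the covariance is known. We use the stability condition of \cite{DK,DKP}.

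\begin{theorem}[Stable blocks]\label{thm:stable}
Let $\varepsilon\le1/30$ with $\varepsilon B$ a positive integer, let $\tau\ge\varepsilon$, and put $\gamma=\tau^2/\varepsilon$. Suppose that $Z$ differs in at most $\varepsilon B$ entries from an array $Y$ such that
\[
 \Bigl\|\frac1B\sum_{b\in S}(Y_b-\mu)\Bigr\|\le\tau,\qquad
 \Bigl\|\frac1B\sum_{b\in S}(Y_b-\mu)^{\otimes2}-I\Bigr\|\le\gamma
 \qquad\text{whenever }|S|\ge(1-2\varepsilon)B.
\]
If $\lambda^2=1+40\gamma$, then $\|\hat t_\lambda-\mu\|\le14\tau$.
\end{theorem}

\begin{proof}
Let $G=\{b:Z_b=Y_b\}$, $E_b=Y_b-\mu$ and $r^2=1+\gamma$, and take $f=0$.

\step{Step 1: The multiplier is small.} Lemma~\ref{lem:count} gives $\alpha\le2\varepsilon\lambda/(\lambda-r)\le4\varepsilon\lambda^2/(39\gamma)$. Hence $\|M\|_F^2\le4\varepsilon/(39\gamma)$. Since $\gamma\ge\varepsilon$, we also get $\alpha\le(4+160\varepsilon)/39\le1/4$. So $\|w\|\le1/2$, which forces $s_0=0$ and $w=M(\mu-t)$.

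\step{Step 2: Few good blocks move.} A moved block satisfies $\|M(Z_b-t)\|\ge\|g_b\|=1$ by \eqref{eq:attach}. If it is good, then $\|ME_b\|\ge1/2$. Suppose that $T$ is a set of $\varepsilon B$ moved good blocks. Applying stability to all blocks and to $T^c$ gives $B^{-1}\sum_TE_b^{\otimes2}\preceq2\gamma I$. Then $\varepsilon/4\le2\gamma\|M\|_F^2\le8\varepsilon/39$, which is false. So the set $U$ of unmoved good blocks has at least $(1-2\varepsilon)B$ elements.

\step{Step 3: The mean.} Write $t-\mu=xu$ with $x\ge0$ and $\|u\|=1$. The quantity $B^{-1}\sum_b\ip{u}{W_b-\mu}^2$ is at most $\lambda^2+x^2$, and $U$ contributes at least $1-\gamma$ to it. Split $x=B^{-1}\sum_b\ip{u}{W_b-\mu}$ over $U$ and $U^c$, and use Cauchy--Schwarz on $U^c$:
\[
 x\le\tau+\sqrt{2\varepsilon(41\gamma+x^2)}\le(1+\sqrt{82})\tau+x/\sqrt{15}.
\]
Hence $x\le14\tau$.
\end{proof}

\section{Minimax robustness and energy landscape}

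We now cover all $\varepsilon<1/2$ and all local perturbations. Set $C_0=500$; we have not tried to optimise this value.

\begin{theorem}[Minimax robustness and linear growth]\label{thm:minimax}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass:model} hold, and let $\lambda>0$ satisfy $\lambda\ge C_0(r+h_2/\sqrt\eta)$. Then every projected median-of-means satisfies
\begin{equation}\label{eq:main}
 \|\hat t_\lambda-\mu\|\le R:=C\Bigl(\lambda\sqrt{\frac{\varepsilon}{1-2\varepsilon}}+\frac{h}{1-2\varepsilon}\Bigr).
\end{equation}
Moreover, for every $z\in\R^d$,
\begin{equation}\label{eq:growth}
 F_\lambda(z)-\min F_\lambda\ \ge\ \tfrac12\,\varepsilon(1-2\varepsilon)B\,\bigl(\|z-\mu\|-R\bigr).
\end{equation}
\end{theorem}

At the smallest permitted $\lambda$, the bound \eqref{eq:main} matches Lemma~\ref{lem:lower} in $r$, $\varepsilon$, $h_1$ and $h_2$ simultaneously. When $h_2=0$, the single choice $\lambda=C_0r$ is optimal for all $\varepsilon$ and $h_1$. By \eqref{eq:growth}, any feasible array whose objective is within $\varepsilon\eta BR/2$ of the minimum has error at most $2R$, so the program need only be solved approximately.

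\subsection{Localisation near the breakdown point}

Counting is not enough when $\eta$ is small, because the bound on $\alpha$ then exceeds $1$. We argue differently. If $t$ is far from $\mu$, the dual vectors of the good blocks nearly agree. The bad blocks can balance them only if almost all of their dual vectors point the opposite way. By \eqref{eq:square}, $M$ is then close to rank one, and this forces the good dual vectors to agree more closely still.

\begin{lemma}[Localisation]\label{lem:far}
Under the hypotheses of Theorem~\ref{thm:minimax}, if $\|f\|\le\eta/4$, then the mean $t$ of any solution of \eqref{eq:tilt} satisfies $\|t-\mu\|\le4C_0(\lambda/\sqrt\eta+h/\eta)$.
\end{lemma}

\begin{proof}
Put $s=\|t-\mu\|/4$, and suppose that $s>C_0(\lambda/\sqrt\eta+h/\eta)$. Then
\begin{equation}\label{eq:small}
 \frac r\lambda\le\frac1{C_0},\qquad \frac{h_2}\lambda\le\frac{\sqrt\eta}{C_0},\qquad
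 \frac rs\le\frac\lambda s\le\frac{\sqrt\eta}{C_0},\qquad \frac hs\le\frac\eta{C_0}.
\end{equation}

\step{Step 1: A majority of blocks is moved far.} Let $H=\{b\in G:s_b\ge s\}$ and $u=(\mu-t)/(4s)$. For $b\in G$,
\[
 s_b\ge\ip{u}{Z_b-W_b}=4s+\ip{u}{E_b}+\ip{u}{\Delta_b}-\ip{u}{W_b-t}.
\]
If $b\in G\setminus H$, one of the last three terms exceeds $s$ in absolute value. Markov's inequality gives $|G\setminus H|\le B(r^2/s^2+h/s+\lambda^2/s^2)\le\eta B/4$. Since $|G|\ge(1+\eta)B/2$,
\begin{equation}\label{eq:majority}
 |H|-|H^c|\ge\eta B/2 .
\end{equation}

\step{Step 2: A reference block.} Write $K=K_s$, so that $\|K\|\le1/s$ and $\|K\|_F\le1/\lambda$. For $b,c\in H$ put $e_b=\|K(E_b-E_c)\|$ and $l_b=\|K(\Delta_b-\Delta_c)\|$. Averaged over $c\in H$, the sums $\sum_He_b^2$ and $\sum_Hl_b$ are at most $2\sum_H\|KE_b\|^2$ and $2\sum_H\|K\Delta_b\|$. Each sum exceeds twice its average for fewer than half of the indices $c$. We can therefore fix $c\in H$ with
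\begin{equation}\label{eq:ref}
 \frac1B\sum_He_b^2\le4r^2\|K\|_F^2,\qquad \frac1B\sum_Hl_b\le4\Bigl(\frac{h_1}s+h_2\|K\|_F\Bigr).
\end{equation}
Put $y_b=\|g_b-g_c\|$ and $\nu=\lambda\|Mg_c\|$. On $H$ we have $s_b\ge s\ge\lambda$, so \eqref{eq:pair2} gives
\begin{equation}\label{eq:yb}
 y_b^2\le2(e_b+l_b),\qquad \nu y_b\le5(e_b+l_b)\qquad(b\in H).
\end{equation}
We measure the disagreement within $H$ by
\[
 D=\frac1B\sum_H\bigl(1-\ip{g_b}{g_c}\bigr)=\frac1{2B}\sum_Hy_b^2 .
\]
The first inequality in \eqref{eq:yb}, with \eqref{eq:ref} and \eqref{eq:small}, yields the crude bound
\[
 D\le\frac{2r}\lambda+\frac{4h_1}s+\frac{4h_2}\lambda\le\frac{10}{C_0}.
\]

\step{Step 3: The multiplier is nearly of rank one.} By $\bar g=f$ and \eqref{eq:majority},
\[
 0\le\frac1B\sum_{H^c}\bigl(1+\ip{g_b}{g_c}\bigr)=D+\ip{f}{g_c}-\frac{|H|-|H^c|}B\le D-\frac\eta4 .
\]
In particular,
\begin{equation}\label{eq:Dlow}
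 0<\eta\le4D .
\end{equation}
Using $1-x^2\le2(1-x)$ on $H$ and $1-x^2\le2(1+x)$ on $H^c$, we also obtain
\[
 \frac1B\sum_{b=1}^B\bigl(1-\ip{g_b}{g_c}^2\bigr)\le4D .
\]
Recall that $\Cov(g)=\lambda^2M^2$. Its quadratic form at the unit vector $g_c$ is $\nu^2$, so $\nu^2\ge1-4D-\|f\|^2$. With the crude bound on $D$, this gives $\nu\ge3/4$. Its trace on $g_c^\perp$ is at most $4D$, so $\|M\|_F^2-\|Mg_c\|^2\le4D/\lambda^2$. Hence the squares of all eigenvalues of $M$ but the largest sum to at most $4D/\lambda^2$. An eigenvalue $\kappa$ of $M$ gives the eigenvalue $\kappa/(1+s\kappa)\le\min(\kappa,1/s)$ of $K$. Therefore
\begin{equation}\label{eq:KF}
 \|K\|_F^2\le\frac1{s^2}+\frac{4D}{\lambda^2}.
\end{equation}

\step{Step 4: Contradiction.} Since $y_b\le2$, the second inequality in \eqref{eq:yb} gives
\[
 \nu y_b^2\le5e_by_b+10l_b\le\frac\nu2y_b^2+\frac{25}{2\nu}e_b^2+10l_b .
\]
Thus $y_b^2/2\le25e_b^2/(2\nu^2)+10l_b/\nu$. Sum over $H$ and use $\nu\ge3/4$, \eqref{eq:ref} and \eqref{eq:KF}:
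\[
 D\le90\Bigl(\frac{r^2}{s^2}+\frac{4Dr^2}{\lambda^2}\Bigr)+54\Bigl(\frac hs+\frac{2h_2\sqrt D}\lambda\Bigr).
\]
By \eqref{eq:small} and \eqref{eq:Dlow}, the first bracket is at most $8D/C_0^2$ and the second at most $8D/C_0$. So $D\le(720/C_0^2+432/C_0)D<D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\|f\|\le\varepsilon\eta/2$, and let $t$ be the mean of a solution of \eqref{eq:tilt}. Since $\lambda\ge2r$ and $\|f\|\le\varepsilon$, Lemma~\ref{lem:count} gives $\alpha\le6\varepsilon+2h\sqrt\alpha/\lambda$. Hence
\[
 \lambda\sqrt\alpha\le\lambda\sqrt{6\varepsilon}+2h .
\]
If $\alpha\le1/2$, Lemma~\ref{lem:overlap} with $\beta=\alpha$ gives $\|t-\mu\|\lesssim\lambda\sqrt\varepsilon+h$. If $\alpha>1/2$, then $\lambda\lesssim\lambda\sqrt\varepsilon+h$, and Lemma~\ref{lem:far} gives $\|t-\mu\|\lesssim\lambda\sqrt{\varepsilon/\eta}+h/\eta$. In both cases $\|t-\mu\|\le R$. The choice $f=0$ proves \eqref{eq:main}.

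For \eqref{eq:growth}, write $z-\mu=\|z-\mu\|u$ with $\|u\|=1$, and take $f=-\varepsilon\eta u/2$. The corresponding $t$ minimises $F_\lambda+B\ip{f}{\cdot}$. Therefore
\[
 F_\lambda(z)-\min F_\lambda\ge F_\lambda(z)-F_\lambda(t)\ge\tfrac12\varepsilon\eta B\ip{u}{z-t}\ge\tfrac12\varepsilon\eta B(\|z-\mu\|-R).\qedhere
\]
\end{proof}

\subsection{The other exponents}

For $p=1$ every local minimiser is global, and hence accurate. This fails for every other positive exponent, even with one corrupted block.

\begin{proposition}\label{prop:p}
Let $d=1$, $B\ge3$, $\lambda\ge0$ and $Z=(a,0,\dots,0)$, and let $a\to\infty$. If $p>1$, the means of the global minimisers of \eqref{eq:Lp} are unbounded. If $0<p<1$, there are local minimisers whose means tend to infinity.
\end{proposition}

\begin{proof}
Let $p>1$. If the means stayed bounded, so would all the $W_b$. Translating $W$ by $1$ would then lower the first term by an amount tending to infinity and raise the others by a bounded amount, contradicting optimality.

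Let $p<1$ and $a\ge2+2\lambda\sqrt B$. The feasible arrays with $W_1=a$ form a compact set, and all their entries are at least $2$. Let $W^*$ minimise the objective on this set. A feasible array with first entry $a+x$, $|x|\le1$, is a translate by $x$ of a member of the set. Its objective therefore exceeds that of $W^*$ by at least $|x|^p-pB|x|$, which is nonnegative for small $|x|$. So $W^*$ is a local minimiser, and its mean is at least $a-\lambda\sqrt B$.
\end{proof}

At $\lambda=0$, this example shows that the absence of distant local minima asserted for $p<1$ in \cite[Theorem 5.3]{Majumdar} does not hold as stated. We use no result of that paper.

\section{Probabilistic deviation bounds under heavy tails}\label{sec:prob}

\subsection{Concentration of the clean blocks}

Heavy-tailed vectors satisfy \eqref{eq:spectral} once a few of them are discarded. Statements of this kind are known \cite{DL,DKP,ORT}. We give a short proof of the version we need, using the Gaussian smoothing of Catoni and Giulini \cite{CG}. The $L_1$ projection itself selects the vectors to discard.

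\begin{lemma}[A good subset]\label{lem:conc}
Let $x_1,\dots,x_B$ be i.i.d.\ and centred, with covariance $\Gamma\preceq I$. Let $\delta\in(0,1)$, $L=\log(2/\delta)$ and $j_0=8\tr\Gamma+4L$. With probability at least $1-\delta$ there is a set $G_0$ such that
\[
 |G_0^c|\le j_0,\qquad \frac1B\sum_{b\in G_0}x_b^{\otimes2}\preceq10I,
\]
and such that $\|\sum_{b\in G}x_b\|\le12\sqrt{Bj}$ for all $j\ge j_0$ and all $G\subset G_0$ with $|G^c|\le j$.
\end{lemma}

\begin{proof}
Let $\varphi(u)=\min(1,u^2)$ and $\psi(u)=\max(-1,\min(1,u))$, and let $\xi\sim N(0,I/B)$.

\step{Step 1: Two uniform inequalities.} The PAC-Bayes inequality \cite{CG} with prior $N(0,I/B)$ and posteriors $N(v,I/B)$ states the following for a bounded function $\chi$. With probability at least $1-e^{-L}$, for all $v\in\R^d$,
\[
 \sum_b\E_\xi\chi(\ip{v+\xi}{x_b})\le B\,\E_\xi\log\E_{x_1}e^{\chi(\ip{v+\xi}{x_1})}+\tfrac12B\|v\|^2+L .
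\]
We have $e^{\varphi(u)}\le1+2u^2$ and $e^{\psi(u)}\le1+u+u^2$. So with probability at least $1-\delta$, for all $v$,
\begin{align}
 \sum_b\E_\xi\varphi(\ip{v+\xi}{x_b})&\le\tfrac52B\|v\|^2+2\tr\Gamma+L,\label{eq:pac1}\\
 \sum_b\E_\xi\psi(\ip{v+\xi}{x_b})&\le\tfrac32B\|v\|^2+\tr\Gamma+L.\label{eq:pac2}
\end{align}
We work on this event. For a standard normal variable $\zeta$ we have $\E\varphi(a\zeta)\ge\varphi(a)\E\varphi(\zeta)\ge\varphi(a)/2$. Averaging \eqref{eq:pac1} over $v\sim N(0,M^2)$ therefore gives, for every $M\succeq0$,
\begin{equation}\label{eq:pac3}
 \sum_b\min(1,\|Mx_b\|^2)\le5B\|M\|_F^2+j_0/2 .
\end{equation}

\step{Step 2: The set $G_0$.} Minimise $\sum_b\|x_b-y_b\|$ subject to $B^{-1}\sum_by_b^{\otimes2}\preceq10I$. The proof of Lemma~\ref{lem:kkt}, without centring, gives $M\succeq0$ and $g_b=My_b$ with
\[
 (I+\|x_b-y_b\|M)g_b=Mx_b,\qquad \sum_b\|g_b\|^2=10B\|M\|_F^2 .
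\]
Here $\|g_b\|\le1$, with equality if $y_b\ne x_b$. Since $\|g_b\|\le\min(1,\|Mx_b\|)$, inequality \eqref{eq:pac3} gives $\sum_b\|g_b\|^2\le j_0$. Take $G_0=\{b:y_b=x_b\}$.

\step{Step 3: The sum over $G$.} For real $a$ and $z$, the difference $\psi(a+z)-\psi(z)-a$ vanishes if $|a|+|z|\le1$. Otherwise its absolute value is at most
\[
 |a|\le|a|\bigl(|a|+\min(1,|z|)\bigr)\le\tfrac32a^2+\tfrac12\varphi(z).
\]
Since $\psi$ is odd and $\xi$ is symmetric,
\[
 \E_\xi\psi(\ip{v+\xi}{x_b})\ge\ip{v}{x_b}-\tfrac32\ip{v}{x_b}^2-\tfrac12\E_\xi\varphi(\ip{\xi}{x_b}).
\]
Insert this into \eqref{eq:pac2} for $b\in G$, and use $\psi\ge-1$ for $b\notin G$. With Step 2 and \eqref{eq:pac1} at $v=0$, we obtain
\[
 \sum_G\ip{v}{x_b}\le17B\|v\|^2+2\tr\Gamma+\tfrac32L+j\le17B\|v\|^2+2j .
\]
Optimising over $v$ gives $\|\sum_Gx_b\|\le2\sqrt{34Bj}\le12\sqrt{Bj}$.
\end{proof}

\subsection{Deviation inequality under two moments}

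\begin{theorem}[Sub-Gaussian deviations up to the breakdown point]\label{thm:prob}
Let $X_1,\dots,X_n\in\R^d$ be i.i.d.\ with mean $\mu^\star$ and covariance $\Sigma\preceq\sigma^2I$, $\sigma>0$, split into $B$ blocks of size $m\ge1$. An adversary who sees the sample replaces at most $k$ block means arbitrarily and moves the others by a total distance of at most $Bh$. Let $\lambda=4C_0\sigma/\sqrt m$. For every $\delta\in(0,1)$ such that
\[
 \varepsilon:=\frac{k+8\tr\Sigma/\sigma^2+4\log(2/\delta)}B<\frac12,
\]
we have, with probability at least $1-\delta$,
\[
 \|\hat t_\lambda-\mu^\star\|\lesssim\frac1{\sqrt{1-2\varepsilon}}\Biggl(\sqrt{\frac{\tr\Sigma}n}+\sigma\sqrt{\frac{\log(2/\delta)}n}+\sigma\sqrt{\frac kn}\Biggr)+\frac h{1-2\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $Y_b$ be the clean block means. Apply Lemma~\ref{lem:conc} to $x_b=\sqrt m\,(Y_b-\mu^\star)/\sigma$, whose covariance is $\Sigma/\sigma^2$. Let $G$ be $G_0$ with the replaced blocks removed, so that $|G^c|\le\varepsilon B$, and let $\mu$ be the mean of $(Y_b)_{b\in G}$. Taking $j=\varepsilon B$ gives $\|\mu-\mu^\star\|\le24\sigma\sqrt{\varepsilon/m}$. Assumption~\ref{ass:model} holds with $r=\sigma\sqrt{10/m}$, $h_1=h$ and $h_2=0$. Apply Theorem~\ref{thm:minimax}, and note that $\sigma^2\varepsilon/m=(\sigma^2k+8\tr\Sigma+4\sigma^2\log(2/\delta))/n$.
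\end{proof}

The estimator does not depend on $k$, $h$ or $\delta$. With $m=1$ and $\sigma^2=\|\Sigma\|$, the bracket is the optimal rate for heavy tails and adversarial contamination \cite{LM21}.

If $k$ and $\delta$ are given and $h=0$, no knowledge of $\Sigma$ is needed. Put $k'=k+\log(2/\delta)$, take $B\ge120k'$, and use the halving rule after Corollary~\ref{cor:scale} with $\varepsilon=12k'/B$. The argument above, with $\sigma^2=\|\Sigma\|+\tr\Sigma/k'$ and Corollary~\ref{cor:scale} in place of Theorem~\ref{thm:minimax}, bounds the error by a constant times $\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|k'/n}$.

Finally, a sample of size $n\gtrsim d+\log(1/\delta)$ from $N(\mu^\star,I)$ is stable with probability $1-\delta$ for some $\tau\lesssim\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{(d+\log(1/\delta))/n}$ \cite{DK,DKP}. By Theorem~\ref{thm:stable} with $m=1$, the same program attains this error.

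\subsection{Comparison with other robust estimators}

For $\varepsilon$ bounded away from $1/2$ these rates were known, and some earlier algorithms attain them in nearly linear time \cite{CDG,DL}. We claim no improvement in running time. What is new in that range is that the direct convex relaxation of trimming attains them.

Near $1/2$ the guarantees also improve on those cited above. The filter of \cite{ZJS} has error of order $\sigma\sqrt\varepsilon/(1-2\varepsilon)$, and stationary points of the reweighting objective can be arbitrarily bad once $\varepsilon\ge1/3$ \cite{ZJS,ORT}. The optimal factor $(1-2\varepsilon)^{-1/2}$ is obtained in \cite[Theorem 1.2]{CSS} for known $\varepsilon$ and $n\gtrsim d\log d$, with constant probability and without local perturbations. Theorem~\ref{thm:prob} has none of these four restrictions. Theorem~\ref{thm:minimax} extends the bounded-covariance mean estimation results of \cite{NGS,PP} to every $\varepsilon<1/2$, with the optimal dependence on $1-2\varepsilon$ in both terms.

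\section{Conclusion}

The geometric median-of-means transports all blocks to one point at least total cost. If the target is allowed to have small covariance, the same convex principle moves at most a constant times as many blocks as the trimmed oracle, and its error is minimax optimal in every dimension up to the breakdown point. The lower bounds for convex $M$-estimators \cite{LRV,PBR} concern sums of a fixed loss over the blocks. They do not apply here, because the multiplier $M$ couples the blocks and adapts the loss to the directions used by the outliers.

Three questions remain open. The first is the exact factor in Theorem~\ref{thm:L1L0}, which our example determines only within a factor of about four. The second is whether \eqref{eq:intro} can be solved to the accuracy required by \eqref{eq:growth} in nearly linear time. The third is whether an $L_1$--$L_0$ theorem holds for constraints on sparse directions or on higher moments, where we have no analogue of the identity \eqref{eq:square}.

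\begin{thebibliography}{99}

\bibitem{BLPZ} J.~Blanchet, J.~Li, M.~Pelger and G.~Zanotti. Automatic outlier rectification via optimal transport. \emph{NeurIPS}, 2024.

\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem{CSS} H.~Chen, D.~N.~Sridharan and D.~Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305, 2024.

\bibitem{CDG} Y.~Cheng, I.~Diakonikolas and R.~Ge. High-dimensional robust mean estimation in nearly-linear time. \emph{SODA}, 2019.

\bibitem{CDGS} Y.~Cheng, I.~Diakonikolas, R.~Ge and M.~Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. \emph{ICML}, 2020.

\bibitem{CD} O.~Collier and A.~S.~Dalalyan. Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. \emph{Electron. J. Stat.} 13, 2019.

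\bibitem{DM} A.~S.~Dalalyan and A.~Minasyan. All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.} 50, 2022.

\bibitem{DL} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50, 2022.

\bibitem{DLV} A.~Deshmukh, J.~Liu and V.~V.~Veeravalli. Robust mean estimation in high dimensions: an outlier-fraction agnostic and efficient algorithm. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~M.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high-dimensions without the computational intractability. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{DK} I.~Diakonikolas and D.~M.~Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem{DKP} I.~Diakonikolas, D.~M.~Kane and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.

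\bibitem{DonohoLiu} D.~L.~Donoho and R.~C.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 1988.

\bibitem{Hopkins} S.~B.~Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.} 48, 2020.

\bibitem{KSS} P.~K.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem{LRV} K.~A.~Lai, A.~B.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.

\bibitem{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.

\bibitem{LM21} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.

\bibitem{Majumdar} A.~Majumdar. Median-of-means as an extremal convex estimator and a nonconvex route to the trimmed oracle. arXiv preprint, September 2026.

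\bibitem{Minsker} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2015.

\bibitem{NGS} S.~Nietert, Z.~Goldfeld and S.~Shafiee. Robust distribution learning with local and global adversarial corruptions. \emph{COLT}, 2024.

\bibitem{ORT} R.~I.~Oliveira, Z.~F.~Rico and P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

\bibitem{PP} T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230, 2024.

\bibitem{PBR} A.~Prasad, S.~Balakrishnan and P.~Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.

\bibitem{XCS} H.~Xu, C.~Caramanis and S.~Sanghavi. Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory} 58, 2012.

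\bibitem{ZJS} B.~Zhu, J.~Jiao and J.~Steinhardt. Robust estimation via generalized quasi-gradients. \emph{Inf. Inference} 11, 2022.

\end{thebibliography}

\end{document}
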